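\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Yb}{\bar Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\title{Sharp Limits for Volatility Estimation from\\ Finitely Many Truncated Realized Variations}
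\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated realized quadratic variations at a few thresholds can be combined into an efficient volatility estimator when the jumps are stable-like with index $Y\in(1,8/5)$. We determine how far such combinations can go. We allow any measurable function of $m$ full-sample truncated variations whose thresholds are nonrandom, tend to zero, have ratios bounded away from one, and are at least of order $\sqrt{n^{-1}\log n}$. Consider It\^o semimartingales with positive and suitably regular volatility and jump scale, and with an unknown index in $(1,\Yb)$, where $\Yb<2$ is given. An efficient estimator of the above form exists if and only if
\[
m\geq 2+\lfloor N^2/4\rfloor,\qquad N=\big\lceil (4-\Yb)/(4-2\Yb)\big\rceil .
\]
Thus $4/3$ is the exact limit for three thresholds, and $8/5$ for four or five. When $m\geq3$ is too small for efficiency, we find the optimal exponent of the rate of convergence. For L\'evy processes, three thresholds suffice exactly when $\Yb\leq8/5$, and four suffice for every $\Yb<2$.
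\end{abstract}

\section{Introduction}

A central task in high-frequency statistics is to separate the Brownian part of an It\^o semimartingale $X$ from its jumps. Given the increments $\Delta_i^nX=X_{ih}-X_{(i-1)h}$, $1\le i\leq n$, where $h=1/n$, one wants to estimate the integrated volatility $IV=\int_0^1\sigma_t^2\,dt$ as accurately as if there were no jumps. The standard tool is Mancini's truncated realized quadratic variation (TRQV) \cite{Man09},
\[
\wh C_n(\eps)=\sum_{i=1}^n(\Delta_i^nX)^2\one_{\{|\Delta_i^nX|\leq\eps\}}.
\]
When the small jumps resemble those of a stable process of index $Y>1$, the TRQV has a bias of order $\eps^{2-Y}$, which rules out the rate $n^{-1/2}$ \cite{Man11}.

Jacod and Todorov \cite{JT14} overcame the analogous bias for an estimator based on local empirical characteristic functions. Their estimator is rate- and variance-efficient if $Y<3/2$ or if the small jumps are symmetric. For L\'evy processes, Mies \cite{Mies} obtained efficiency for all $Y<2$ by matching smooth moment functions, four of them when there is a single index.

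Boniece, Figueroa-L\'opez and Han \cite{BFH22} showed that the TRQV itself can be repaired by the debiasing step of \cite{JT14},
\begin{equation}\label{e:step}
\wh C_n(\eps)-\frac{\big(\wh C_n(\zeta\eps)-\wh C_n(\eps)\big)^2}{\wh C_n(\zeta^2\eps)-2\wh C_n(\zeta\eps)+\wh C_n(\eps)},\qquad \zeta>1 .
\end{equation}
For L\'evy processes, one step is efficient if $Y<4/3$, and two steps are efficient if $Y<8/5$. They extended this to semimartingales in \cite{BFH24} (see \cite{BFZ25} for spot volatility) and conjectured that further steps would cover larger indices. The method needs neither symmetry nor a division of the sample into blocks. It uses the data only through three TRQVs for one step, and through five to nine for two steps. As far as we know, $Y<8/5$ remains the widest published range of full efficiency for semimartingales with asymmetric stable-like jumps.

These results leave open whether $4/3$ and $8/5$ are limits of the proofs, of the formula \eqref{e:step}, or of the information that a few TRQVs contain. The minimax bounds of Jacod and Rei\ss{} \cite{JR14} and of Liu \cite{Liu26} do not decide the matter, because they concern jumps without a stable-like structure. In the present models, any obstruction has to be sought in the reduction of the data to a few numbers.

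In this paper we determine what can be achieved by an \emph{arbitrary} function of $m$ TRQVs, for nonrandom and separated thresholds as in Definition \ref{d:est}. To see what to expect, let $\chi$ be the process that scales the jumps. We show that the bias of the TRQV has the expansion
\begin{equation}\label{e:heur}
\sum_{b\geq1,\ j\geq0}\kappa_{b,j}\Big(\int_0^1\chi_t^{bY}\sigma_t^{2j}\,dt\Big)\,h^{b+j-1}\eps^{2-bY-2j},
\end{equation}
with explicit constants $\kappa_{b,j}$. The terms $(b,j)=(1,0)$ and $(1,1)$ are those found in \cite{BFH22,BFH24}. The jumps also add noise of order $\eps^{2-Y/2}$, which equals $h^{1/2}$ when $\eps=h^{1/(4-Y)}$. At this threshold, exactly $\lfloor N^2/4\rfloor$ of the powers in \eqref{e:heur} exceed $h^{1/2}$, where $N=\lceil(4-Y)/(4-2Y)\rceil$. If $\sigma$ and $\chi$ vary in time, the corresponding integrals are free parameters. With $IV$ and $Y$, this makes $2+\lfloor N^2/4\rfloor$ unknowns.

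Our main result is that this many thresholds are necessary and sufficient. Counting unknowns does not prove necessity, since the thresholds may have very different orders of magnitude, and an estimator may use features of the law of the TRQVs other than its mean. We construct a flow on a family of models that changes $IV$ while leaving the joint law of the $m$ TRQVs almost unchanged in total variation. The same argument gives the optimal rate exponent when there are too few thresholds. It also applies to the L\'evy model of \cite{BFH22}. There, three thresholds already reach $8/5$, and the unknown skewness of the jumps prevents them from going further.

Section \ref{s:setting} describes the models and estimators, and Section \ref{s:main} states the results. Section \ref{s:steps} applies them to iterated debiasing. The proofs occupy three appendices.

\section{Setting and background}\label{s:setting}

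On a filtered probability space, let
\begin{equation}\label{e:model}
X_t=X_t^c+\int_0^t\chi_s\,dJ_s,\qquad X_t^c=\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1].
\end{equation}
Here $(W,J)$ is a L\'evy process with respect to the filtration $(\mathscr F_t)$, $W$ is a Wiener process, and $J$ has no Gaussian part. The L\'evy measure of $J$ is
\[
\nu(dx)=q(x)\,\wt\nu(dx),\qquad \wt\nu(dx)=\big(C_+\one_{\{x>0\}}+C_-\one_{\{x<0\}}\big)|x|^{-1-Y}dx,
\]
with $C_\pm>0$ and $1<Y<2$. We put $\bar C=C_++C_-$.

\begin{assumption}\label{a:main}\hfill
\begin{itemize}
\item[(i)] The function $q\geq0$ is bounded, and $\int_{|x|\leq1}|x|^\gamma|q(x)-1|\,\wt\nu(dx)<\infty$ for some $\gamma\in(Y-1,Y/2)$.
\item[(ii)] The process $a$ is bounded and progressively measurable. The processes $\sigma$ and $\chi$ are adapted and continuous, take values in a compact subset of $(0,\infty)$, and satisfy
\[
\bE|\sigma_t-\sigma_s|^p+\bE|\chi_t-\chi_s|^p\leq K_p|t-s|^{p/2}\quad\text{for every }p\geq2 .
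\]
\end{itemize}
\end{assumption}

For $1<\Yb<2$, let $\cS(\Yb)$ be the class of these processes with $Y<\Yb$. Let $\cL(\Yb)$ be the subclass of L\'evy processes, in which $a,\sigma,\chi$ are nonrandom constants. Since $Y-1<Y/2$, condition (i) follows from Assumption 2.1 of \cite{BFH22}, so $\cL(\Yb)$ contains every model of that paper with $Y<\Yb$. Condition (ii) allows leverage. Unlike \cite{BFH24}, we do not include volatility jumps or an additional jump component of finite variation.

\begin{definition}\label{d:est}
An \emph{$m$-threshold estimator} is a sequence $T_n=g_n\big(\wh C_n(\eps_1),\dots,\wh C_n(\eps_m)\big)$, where the $g_n$ are Borel functions and the thresholds $\eps_l=\eps_{l,n}$ are nonrandom and satisfy
\begin{equation}\label{e:design}
\liminf_{n\to\infty}\frac{\eps_1}{\sqrt{h\log n}}>0,\qquad \liminf_{n\to\infty}\frac{\eps_{l+1}}{\eps_l}>1\quad(l<m),\qquad \eps_m\to0 .
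\end{equation}
\end{definition}

This covers any distinct power thresholds $c_lh^{\beta_l}$ with $0<\beta_l<1/2$, as well as thresholds of the order $\sqrt{h\log n}$ studied in \cite{FGH}. An $m$-threshold estimator is also an $(m+1)$-threshold estimator.

Let $RV_n=\sum_{i=1}^n(\Delta_i^nX^c)^2$ be the realized variance that one would compute in the absence of jumps. By \cite[Theorem 5.4.2]{JP12},
\begin{equation}\label{e:clt}
\sqrt n\,(RV_n-IV)\longrightarrow\cN\Big(0,\,2\int_0^1\sigma_t^4\,dt\Big)\quad\text{stably in law}.
\end{equation}
We call $T_n$ \emph{efficient} on a class if \eqref{e:clt} holds with $T_n$ in place of $RV_n$ for every process in the class. We say that $T_n$ \emph{has rate $n^{-\rho}$} on a class if $n^\rho(T_n-IV)$ is tight for every process in it. Neither notion asks for uniformity, so our lower bounds exclude even pointwise statements.

\section{Main results}\label{s:main}

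For integers $b\geq1$ and $j\geq0$, let $B_{b,j}(\eps)=h^{b+j-1}\eps^{2-bY-2j}$. Let $\Lambda$ be the set of these pairs other than $(1,0)$. For $\lambda=(b,j)\in\Lambda$, put
\[
\rho_\lambda(Y)=\frac{(4-Y)(b+j-1)}{(2b-1)Y+4j}.
\]
This is the exponent at which $B_\lambda$ balances the noise. Indeed, for $r>0$,
\begin{equation}\label{e:balance}
\eps=h^{2r/(4-Y)}\quad\Longrightarrow\quad \eps^{2-Y/2}=h^r,\qquad B_\lambda(\eps)=h^{r+(b+j-1)(1-r/\rho_\lambda(Y))}.
\end{equation}
Direct calculation also gives
\begin{equation}\label{e:rhofacts}
\rho_\lambda(Y)>\frac{4-Y}6>1-\frac Y2,\qquad\qquad \rho_\lambda(Y)<\frac12\iff 2b+j<1+\frac{4-Y}{4-2Y}.
\end{equation}
For $m\geq3$, let $r_m(Y)$ be the $(m-2)$-th smallest of the numbers $\rho_\lambda(Y)\wedge\frac12$, $\lambda\in\Lambda$, counted with multiplicity. For example,
\[
r_3(Y)=\frac12\wedge\frac{4-Y}{4+Y},\qquad r_4(Y)=\frac12\wedge\frac{4-Y}{3Y},\qquad r_5(Y)=\frac12\wedge\frac{8-2Y}{8+Y}.
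\]

We first describe the estimator that attains this exponent. Fix $\zeta>1$, and let $r=r_m(\Yb)$ and $\eps=h^{2r/(4-\Yb)}$. Let $\Lambda_m\subset\Lambda$ consist of $m-3$ pairs with the smallest values of $\rho_\lambda(\Yb)\wedge\frac12$. For a polynomial $P(z)=\sum_lp_lz^l$, write $P[\wh C_n]=\sum_lp_l\wh C_n(\zeta^l\eps)$. Define
\[
P_y(z)=(z-\zeta^{2-y})\prod_{(b,j)\in\Lambda_m}(z-\zeta^{2-by-2j}),\qquad H_n(y)=\big((z-1)P_y\big)[\wh C_n].
\]
Let $\wh Y$ be the smallest minimizer of $|H_n|$ on $[1,2]$, and set
\begin{equation}\label{e:est}
T_n^{(m)}=P_{\wh Y}[\wh C_n]\big/P_{\wh Y}(1),
\end{equation}
or $T_n^{(m)}=0$ if the denominator vanishes. This is Richardson extrapolation with exponents tied to a single estimated index. It uses the $m$ thresholds $\eps,\zeta\eps,\dots,\zeta^{m-1}\eps$.

\begin{theorem}\label{t:rate}
Let $1<\Yb<2$, $m\geq3$ and $r=r_m(\Yb)$.
\begin{itemize}
\item[(a)] For every process in $\cS(\Yb)$, we have $T_n^{(m)}=RV_n+o_P(n^{-r})$.
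\item[(b)] If $r<1/2$ and $\rho>r$, no $m$-threshold estimator has rate $n^{-\rho}$ on $\cS(\Yb)$. This remains true on the subclass where $a=0$, $\sigma$ and $\chi$ are smooth and nonrandom, and $J$ is symmetric with L\'evy density $e^{-|x|}|x|^{-1-Y}$.
\end{itemize}
\end{theorem}

The next theorem, which follows from these bounds, is the main result of the paper.

\begin{theorem}\label{t:count}
Let $1<\Yb<2$. An $m$-threshold estimator that is efficient on $\cS(\Yb)$ exists if and only if
\[
m\geq m^*(\Yb):=2+\Big\lfloor\frac{N^2}4\Big\rfloor,\qquad N=\Big\lceil\frac{4-\Yb}{4-2\Yb}\Big\rceil .
\]
If $m<m^*(\Yb)$, no $m$-threshold estimator even has rate $n^{-1/2}$ on $\cS(\Yb)$.
\end{theorem}

For a L\'evy process, all the coefficients in \eqref{e:heur} are functions of four parameters, and the answer changes.

\begin{theorem}\label{t:levy}
Let $1<\Yb<2$. The following statements hold on $\cL(\Yb)$.
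\begin{itemize}
\item[(a)] No $2$-threshold estimator has rate $n^{-1/2}$.
\item[(b)] If $\Yb\leq8/5$, there is an efficient $3$-threshold estimator. If $\Yb>8/5$, a $3$-threshold estimator with rate $n^{-\rho}$ exists if and only if $\rho\leq(4-\Yb)/(3\Yb)$, a number smaller than $1/2$.
\item[(c)] There is an efficient $4$-threshold estimator.
\end{itemize}
\end{theorem}

The estimators in Theorem \ref{t:levy} match moments, following Mies \cite{Mies}. Part (c) is the counterpart of his result for TRQVs, and we include it to complete the count.

\begin{remark}
The lower bounds concern the statistics in Definition \ref{d:est}. They do not cover data-driven thresholds, thresholds that violate \eqref{e:design}, or TRQVs computed on blocks. Nor are they bounds for the full sample: the jumps in Theorem \ref{t:rate}(b) are symmetric, which is a case treated in \cite{JT14} by localization.
\end{remark}

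\section{Consequences for iterated debiasing}\label{s:steps}

Table \ref{tab} lists the first cases of Theorems \ref{t:count} and \ref{t:levy}.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
Number of thresholds & $3$ & $4$--$5$ & $6$--$7$ & $8$--$10$ & $11$--$13$\\
\hline
Semimartingales, $\cS(\Yb)$ & $4/3$ & $8/5$ & $12/7$ & $16/9$ & $20/11$\\
L\'evy processes, $\cL(\Yb)$ & $8/5$ & \multicolumn{4}{c}{every $\Yb<2$}\\
\hline
\end{tabular}
\caption{\small Largest $\Yb$ for which an efficient estimator as in Definition \ref{d:est} exists.}
\label{tab}
\end{table}

The processes in Theorem \ref{t:rate}(b) satisfy the assumptions of \cite{BFH24}. Hence, in the model of that paper, the range $Y<4/3$ of the one-step estimator cannot be enlarged by any $3$-threshold estimator. The two-step estimator with equal ratios $\zeta_1=\zeta_2$ uses five thresholds, and its range $Y<8/5$ is optimal in the same sense. With unequal ratios it uses at most nine, and the best function of nine TRQVs stops at $16/9$.

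In general, $k$ steps use $2k+1$ thresholds if the ratios are equal, and at most $3^k$ otherwise. Since $m^*(\Yb)\sim\frac14(2-\Yb)^{-2}$ as $\Yb\uparrow2$, no fixed number of steps is efficient for all $Y<2$ under \eqref{e:design}. With equal ratios, at least $(\frac18+o(1))(2-\Yb)^{-2}$ steps are necessary. We do not decide whether iterating \eqref{e:step} is sufficient beyond $8/5$; our positive result uses \eqref{e:est} instead.

\appendix

\section{Proofs for main theorems}

Throughout, $K$ and $c$ are positive constants that do not depend on $n$ and may change between occurrences. The centered stable process $S$ with L\'evy measure $\wt\nu$ satisfies $\bE e^{iuS_t}=\exp(-tAu^Y)$ for $u>0$, where
\[
A=-\Gamma(-Y)\big(C_+e^{-i\pi Y/2}+C_-e^{i\pi Y/2}\big),\qquad \re A>0 .
\]
For $k=1,2$, define
\begin{equation}\label{e:kappa}
I_k(s)=\frac{2\,\Gamma(1+s)\sin(\pi s/2)}{\pi(s-2k)},\qquad
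\kappa_{b,j}=\frac{(-1)^{b+j}}{2^j\,b!\,j!}\,\re(A^b)\,I_1(bY+2j),
\end{equation}
with $I_k(2k)$ defined by continuity. The reflection formula gives $-\re(A)I_k(Y)=\bar C/(2k-Y)$. In particular, $\kappa_{1,0}=\bar C/(2-Y)$. Each $\kappa_{b,j}$ equals $\bar C^b$ times a polynomial in the squared skewness $\tau=(C_+-C_-)^2/\bar C^2$, with coefficients depending on $Y$. The constants $\kappa_{1,j}$ do not depend on $\tau$, whereas
\begin{equation}\label{e:skew}
\partial_\tau\kappa_{2,0}=-\tfrac12\,\bar C^2\,\Gamma(-Y)^2\sin^2(\pi Y/2)\,I_1(2Y)\neq0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:rate}]
(a) Every $\lambda\in\Lambda\setminus\Lambda_m$ has $\rho_\lambda(\Yb)\geq r$. Since $Y<\Yb$, applying \eqref{e:balance} at $\Yb$ shows that $B_\lambda(\eps)=o(h^r)$ for these $\lambda$, and that $\eps^{2-Y/2}=o(h^r)$. Proposition \ref{p:exp} therefore gives, for $0\leq l<m$,
\[
\wh C_n(\zeta^l\eps)=RV_n+\alpha_n\zeta^{l(2-Y)}+\sum_{(b,j)\in\Lambda_m}\alpha_{n,b,j}\,\zeta^{l(2-bY-2j)}+o_P(h^r),
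\]
where $c\,\eps^{2-Y}\leq\alpha_n\leq K\eps^{2-Y}$ and $\alpha_{n,b,j}=o(\alpha_n)$. Also $h^r=\eps^{2-\Yb/2}=o(\alpha_n)$.

Consequently $H_n(y)/\alpha_n$ converges in probability, in $C^1[1,2]$, to $(\zeta^{2-Y}-1)P_y(\zeta^{2-Y})$. As $2-by-2j\leq0$ for $(b,j)\in\Lambda$ and $y\geq1$, the only zero of this limit is $y=Y$, and it is simple. Hence, with probability tending to one,
\[
|H_n(y)-H_n(Y)|\geq c\,\alpha_n|y-Y|\quad\text{for all }y\in[1,2].
\]
The choice of $P_y$ gives $H_n(Y)=o_P(h^r)$. Since $|H_n(\wh Y)|\leq|H_n(Y)|$, we obtain $\alpha_n|\wh Y-Y|=o_P(h^r)$.

Finally, the function $y\mapsto P_y[\wh C_n]/P_y(1)-RV_n$ is $o_P(h^r)$ at $y=Y$, and its derivative is $O_P(\alpha_n)$ uniformly near $Y$. The mean value theorem completes the proof.

(b) There is a set $\Lambda_0$ of $m-2$ pairs with $\rho_\lambda(\Yb)\leq r$. Choose an irrational $Y_0<\Yb$ so close to $\Yb$ that $\rho_\lambda(Y_0)<\rho$ on $\Lambda_0$. By \eqref{e:rhofacts}, also $1-Y_0/2<\rho$. Now apply Proposition \ref{p:lower}.
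\end{proof}

\begin{proof}[Proof of Theorem \ref{t:count}]
By \eqref{e:rhofacts}, $\rho_{b,j}(\Yb)<1/2$ if and only if $2b+j\leq N$. There are $\lfloor N^2/4\rfloor-1$ such pairs in $\Lambda$. So, for $m\geq3$, we have $r_m(\Yb)=1/2$ exactly when $m\geq m^*(\Yb)$, and the claims follow from Theorem \ref{t:rate} and \eqref{e:clt}. For $m\leq2$, apply Proposition \ref{p:lower} with $\Lambda_0=\emptyset$ and $\rho=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:levy}]
The negative statements follow from the last assertion of Proposition \ref{p:lower}, with $Y_0<\Yb$ close to $\Yb$. Take $\Lambda_0=\emptyset$ for (a) and $\Lambda_0=\{(2,0)\}$ for (b), and note that $\rho_{2,0}(Y)=(4-Y)/(3Y)$.

For the positive statements, let $r=\frac12\wedge\rho_{2,0}(\Yb)$ if $m=3$ and $r=\frac12$ if $m=4$. We construct an estimator $\wh v=RV_n+o_P(h^r)$. Absorbing $\chi$ into $J$, we may assume that $\chi=1$. Fix $\zeta>1$, let $\eps=h^{2r/(4-\Yb)}$, and take $L$ from Proposition \ref{p:exp}. Regard
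\[
\mu_l(\vartheta)=v+\sum_{b\geq1,\ b+j\leq L}\kappa_{b,j}\,v^jB_{b,j}(\zeta^l\eps),\qquad 0\leq l<m,
\]
as a function of $\vartheta=(v,C,y,t)$, where $(C,y,t)$ takes the place of $(\bar C,Y,\tau)$. Let $\wh\vartheta=(\wh v,\wh C,\wh y,\wh t)$ be a measurable minimizer of $\max_l|\wh C_n(\zeta^l\eps)-\mu_l(\vartheta)|$ over
\[
\mathcal K_n=[0,\log n]^2\times[1+1/\log n,\,\Yb]\times[0,1].
\]
The point $\vartheta^*=(RV_n,\bar C,Y,\tau)$ lies in $\mathcal K_n$ with probability tending to one. By Proposition \ref{p:exp} and \eqref{e:clt}, the criterion is $o_P(h^r)$ at $\vartheta^*$. Hence
\begin{equation}\label{e:fit}
\mu_l(\wh\vartheta)-\mu_l(\vartheta^*)=o_P(h^r),\qquad 0\leq l<m .
\end{equation}

On $\mathcal K_n$, the ratios $\kappa_{b,j}v^j/C$ are bounded by a power of $\log n$. So there is $\delta>0$ such that $h^r\leq h^\delta\eps^{2-Y}$ and, uniformly on $\mathcal K_n$,
\[
\mu_l(\vartheta)=v+\frac C{2-y}(\zeta^l\eps)^{2-y}\big(1+O(h^\delta)\big).
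\]
Compare first $(\mu_2-\mu_1)/(\mu_1-\mu_0)$, then $\mu_1-\mu_0$, and then $\mu_0$ at the two points in \eqref{e:fit}. This gives $\wh y-Y=O_P(h^\delta)$, $\wh C-\bar C=O_P(h^\delta\log n)$ and $\wh v-\sigma^2=o_P(1)$. Therefore, uniformly on the segment from $\vartheta^*$ to $\wh\vartheta$,
\begin{align*}
\partial_v\mu_l&=1+o_P(1),&
\partial_y\mu_l&=\frac{\bar C(\zeta^l\eps)^{2-Y}}{2-Y}\Big(\frac1{2-Y}-\log(\zeta^l\eps)+o_P(1)\Big),\\
\partial_t\mu_l&=h(\zeta^l\eps)^{2-2Y}\big(\partial_\tau\kappa_{2,0}+o_P(1)\big),&
\partial_C\mu_l&=\frac{(\zeta^l\eps)^{2-Y}}{2-Y}\Big(1+o_P\Big(\frac1{\log n}\Big)\Big).
\end{align*}
Integrating along the segment turns \eqref{e:fit} into a linear system for $\wh\vartheta-\vartheta^*$. If $m=3$, the contribution of $t$ is $O_P(B_{2,0}(\eps))=o_P(h^r)$, and we move it to the right-hand side.

Subtract a multiple of the $C$-column from the $y$-column, and rescale all columns except the first. These operations do not change the first unknown, $\wh v-RV_n$. The matrix then converges to the one whose $l$-th row consists of the first $m$ entries of
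\[
\big(1,\ \zeta^{l(2-Y)},\ l\zeta^{l(2-Y)},\ \zeta^{l(2-2Y)}\big).
\]
This confluent Vandermonde matrix is invertible, so $\wh v-RV_n=o_P(h^r)$.
\end{proof}

\section{Key auxiliary results}

The first proposition extends the two-term expansions of \cite{BFH22,BFH24} to all orders.

\begin{proposition}\label{p:exp}
Let Assumption \ref{a:main} hold, and let $\eps=c_0h^\beta$ with $c_0>0$ and $0<\beta<1/2$. Let $L\geq1/(1-2\beta)$ be an integer, and put $M^n_{b,j}=h\sum_{i=0}^{n-1}\chi_{ih}^{bY}\sigma_{ih}^{2j}$. Then
\[
\wh C_n(\eps)=RV_n+\sum_{b\geq1,\ b+j\leq L}\kappa_{b,j}M^n_{b,j}B_{b,j}(\eps)+O_P(\eps^{2-Y/2})+o_P(h^{1/2}).
\]
\end{proposition}

\begin{proof}
Let $G_i=\sigma_{(i-1)h}\Delta_i^nW$ and $U_i=\chi_{(i-1)h}\Delta_i^nJ$. Define $G_i'$ and $U_i'$ by $\Delta_i^nX^c=G_i+G_i'$ and $\Delta_i^n(X-X^c)=U_i+U_i'$. With $\Psi(g,u)=(g+u)^2\one_{\{|g+u|\leq\eps\}}-g^2$, we have
\[
\wh C_n(\eps)-RV_n=\sum_{i=1}^n\Psi(G_i+G_i',\,U_i+U_i').
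\]

\noindent\textbf{Step 1.} We first expand $\sum_i\Psi(G_i,U_i)$. Apply Lemma \ref{l:temper} conditionally on $\mathscr F_{(i-1)h}$, and then the Taylor expansion \eqref{e:taylor}. The conditional means of the summands add up to the sum in the statement, with an error $O(\eps^{2-\gamma})+O((h/\eps^2)^L)=O(\eps^{2-Y/2})$.

If $|g|\leq\eps/2$, then $|\Psi(g,u)|\leq2\eps(|u|\wedge\eps)$. The event $|G_i|>\eps/2$ contributes less than any power of $h$ to $\bE\Psi(G_i,U_i)^2$. So \eqref{e:tail} gives $\bE\Psi(G_i,U_i)^2\leq Kh\eps^{4-Y}$, and the martingale part of the sum is $O_P(\eps^{2-Y/2})$.

\medskip\noindent\textbf{Step 2.} It remains to show that the differences $d_i=|\Psi(G_i+G_i',U_i+U_i')-\Psi(G_i,U_i)|$ add up to $o_P(h^{1/2})$. Let $y_i$ be the smallest point of the grid $\{2^kh^{1/Y}:k\geq0\}$ that bounds the absolute jumps of $J$ on the $i$-th interval. Then $\bP(y_i>u)\leq Khu^{-Y}$ for all $u>0$, so
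\begin{equation}\label{e:yi}
\bE y_i\leq Kh^{1/Y},\qquad \bE\big[y_i(y_i\wedge\eps)\big]\leq Kh\eps^{2-Y}.
\end{equation}
Let $\omega=n^\delta$ with $\delta>0$ small. We claim that the event $\Omega_n$ on which
\[
|G_i|\leq\omega\sqrt h,\qquad|G_i'|\leq\omega h,\qquad|U_i|\leq\omega y_i,\qquad|U_i'|\leq\omega\sqrt h\,y_i\qquad\text{for all }i
\]
has probability tending to one. The $L^p$ norms of $G_i$ and $G_i'$ are $O(\sqrt h)$ and $O(h)$. On $\{y_i=y\}$, we may delete from $J$ the jumps larger than $y$ in absolute value. The resulting process has drift $O(1+y^{1-Y})$. Since $hy^{-Y}\leq1$, Kunita's inequality bounds the $L^p$ norms of the corresponding versions of $U_i$ and $U_i'$ by $K_py$ and $K_p\sqrt h\,y$. Markov's inequality with large $p$, and a union bound over $i$ and the grid points $y\leq n$, prove the claim.

On $\Omega_n$, we distinguish three cases according to whether $G_i+U_i$ and $\Delta_i^nX$ lie in $[-\eps,\eps]$. If both do, then
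\[
d_i=\big|2G_i'U_i+2(G_i+G_i')U_i'+U_i'(2U_i+U_i')\big|\leq K\omega^2\big(hy_i+\sqrt h\,y_i(y_i\wedge\eps)\big).
\]
In the other two cases, $y_i\geq\eps/(4\omega)\geq\sqrt h$, an event of probability at most $K\omega^2h\eps^{-Y}$. If neither does, then $d_i\leq3\omega^2h^{3/2}$.

If exactly one does, then $d_i\leq K\eps^2$ and $\big||G_i+U_i|-\eps\big|\leq2\omega\sqrt h\,y_i$. Moreover, $y_i=y$ requires a jump with absolute size in $(y/2,y]$. By the Mecke formula for the jump measure of $J$, the probability that this case occurs with $y_i=y$ is at most
\[
h\int_{y/2<|x|\leq y}\bP\Big(\big||G_i+U_i+\chi_{(i-1)h}x|-\eps\big|\leq2\omega\sqrt h\,y\Big)\,\nu(dx)\leq K\omega h^{3/2}y^{-Y}.
\]
Here we used Fubini's theorem and the bound $Ky^{-1-Y}$ on the density of $\nu$. The sum over grid points $y\geq\eps/(4\omega)$ is at most $K\omega^3h^{3/2}\eps^{-Y}$.

Together with \eqref{e:yi}, the three cases give
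\[
\bE\Big[\one_{\Omega_n}\sum_id_i\Big]\leq K\omega^4\big(h^{1/Y}+h^{1/2}\eps^{2-Y}\big),
\]
which is $o(h^{1/2})$ if $\delta$ is small enough.
\end{proof}

The second proposition contains all our lower bounds.

\begin{proposition}\label{p:lower}
Let $m\geq2$, let $\Lambda_0\subset\Lambda$ have $m-2$ elements, and let $Y_0\in(1,\Yb)$ be irrational. Suppose that
\[
\rho>\rho_0:=\max\big(\{1-Y_0/2\}\cup\{\rho_\lambda(Y_0):\lambda\in\Lambda_0\}\big).
\]
Then no $m$-threshold estimator has rate $n^{-\rho}$ on the subclass described in Theorem \ref{t:rate}(b). If $\Lambda_0\subset\{(2,0)\}$, the same holds on $\cL(\Yb)$.
\end{proposition}

\begin{proof}
Fix an estimator $T_n$. By \eqref{e:design}, there is $\bar v>0$ such that $\eps_1^2\geq4\bar vh\log n$ for large $n$.

\medskip\noindent\textbf{Step 1.} We construct two families of models. In both, $a=0$, $q(x)=e^{-|x|}$ and $\bE J_1=0$. The parameter $\theta=(Y,\theta_0,\theta_1,(\theta_\lambda)_{\lambda\in\Lambda_0})$ ranges over a small closed box $\Theta$ centered at $(Y_0,0,\dots,0)$, and
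\[
\sigma_t^2=v(t)+\theta_0\in(0,\bar v),\qquad \chi_t^Y=e^{\theta_1}\psi_t .
\]
Thus $IV$ equals $\theta_0$ plus a constant. In the \emph{L\'evy family}, $v$ is constant, $\psi=1$ and $C_\pm=1\pm(\frac12+\theta_{2,0})$, with $\theta_{2,0}=0$ if $\Lambda_0$ is empty.

In the \emph{symmetric family}, $C_\pm=1$. Take $L\geq1$ with $b+j\leq L$ on $\Lambda_0$. Let $v$ be a smooth function that takes distinct constant values $v_0,\dots,v_L$ on disjoint intervals $E_0,\dots,E_L$. Let the weights $\omega_{j,i}$ be such that $\sum_i\omega_{j,i}f(v_i)$ is the divided difference $f[v_0,\dots,v_j]$. We choose $\psi_t>0$, smooth in $t$ and $(\theta_\lambda)$ and equal to $1+t$ outside the $E_i$, such that
\begin{equation}\label{e:moments}
\int_{E_i}\psi_t^b\,dt=\int_{E_i}(1+t)^b\,dt+\sum_{j:\,(b,j)\in\Lambda_0}\theta_{b,j}\,\omega_{j,i},\qquad1\leq b\leq L,\quad0\leq i\leq L .
\end{equation}
To do so, add to $1+t$ a nonnegative bump function supported in $E_i$, multiplied by a polynomial in $1+t$ of degree less than $L$. At the zero polynomial, the Jacobian of the $L$ integrals with respect to the $L$ coefficients is a nonsingular Gram matrix with rescaled rows. The inverse function theorem then gives $\psi$.

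\medskip\noindent\textbf{Step 2.} We compute the derivatives of the mean. Put $x=h\eps^{-2}$, $w=h\eps^{-Y}$ and
\[
\mu(\theta,\eps)=\frac{\eps^2}h\int_0^1\Phi_1(\sigma_t^2x,\chi_t^Yw)\,dt,
\]
with $\Phi_1$ as in Lemma \ref{l:phi}. All estimates below are uniform in $\theta\in\Theta$ and $\eps\in[\eps_1,\eps_m]$, where $w\leq x\to0$. Lemma \ref{l:temper} and the smoothness of $\sigma$, $\chi$ and $\Phi_1$ give
\begin{equation}\label{e:mean}
\bE_\theta\wh C_n(\eps)=\mu(\theta,\eps)+O(\eps^{2-\gamma}+h)=\mu(\theta,\eps)+o(\eps^{2-Y/2}).
\end{equation}
We claim that
\begin{equation}\label{e:cols}
\begin{aligned}
\partial_{\theta_0}\mu&=1+o(1),&\qquad\partial_{\theta_1}\mu&=k_1(\theta)\,\eps^{2-Y}(1+o(1)),\\
\partial_{\theta_\lambda}\mu&=k_\lambda(\theta)B_\lambda(\eps)(1+o(1)),&\partial_Y\mu&=-\partial_{\theta_1}\mu\cdot\Big(\log\eps-\frac1{2-Y}+o(1)\Big),
\end{aligned}
\end{equation}
where $k_1$ and the $k_\lambda$ are continuous and do not vanish on $\Theta$.

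The first line follows from Lemma \ref{l:phi}, with $k_1=\kappa_{1,0}\int_0^1\chi_t^Ydt$. For $\partial_Y\mu$, note that $\chi_t^Y$ does not depend on $Y$ and that $\partial_Yw=-w\log\eps$. Since $\Phi_1(x,0)$ does not depend on $Y$, we also have $\partial_Y\Phi_1(x,w)=w(\partial_Y\kappa_{1,0}+o(1))$. This gives the stated formula.

In the L\'evy family, \eqref{e:contour} and \eqref{e:phi} show that $\Phi_1(x,0)$ and $\partial_w\Phi_1(x,0)$ depend on $C_\pm$ only through $\bar C=2$. The formula for $\partial_{\theta_{2,0}}\mu$ thus follows from Taylor's theorem and \eqref{e:skew}.

In the symmetric family, differentiate under the integral, expand $\partial_w\Phi_1$ in its second argument, and use \eqref{e:moments}. This yields
\[
\partial_{\theta_{b,j}}\mu=\frac{\eps^2}h\bigg[\frac{(e^{\theta_1}w)^b}{b!}\sum_i\omega_{j,i}\,\partial_w^b\Phi_1\big((v_i+\theta_0)x,0\big)+O(w^{L+1})\bigg].
\]
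By the mean value theorem for divided differences, the bracket equals $w^bx^j(e^{b\theta_1}\kappa_{b,j}+o(1))$. Here $A>0$ and $Y_0$ is irrational, so $\kappa_{b,j}\neq0$ near $Y_0$ by \eqref{e:kappa}. This proves \eqref{e:cols}. Irrationality also ensures that the negative exponents $2-bY-2j$, $(b,j)\in\Lambda_0$, are distinct on $\Theta$, if $\Theta$ is small.

\medskip\noindent\textbf{Step 3.} We define a flow that preserves the means at the lowest $k$ thresholds, where
\[
k=m\wedge\big(2+\#\{l:\eps_l\leq\eps_*\}\big),\qquad\eps_*=h^{2\rho_0/(4-Y_0)}.
\]
Passing to a subsequence, we may assume that $k$ does not depend on $n$. By construction,
\begin{equation}\label{e:k}
\eps_{k-2}\leq\eps_*\ \text{ if }k\geq3,\qquad\qquad\eps_{k-1}>\eps_*\ \text{ if }k<m .
\end{equation}
Choose $\Lambda_1\subset\Lambda_0$ with $k-2$ elements. Define a vector field $\xi=(1,\xi_0,\xi_1,(\xi_\lambda))$ on $\Theta$ by
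\[
\xi_\lambda=0\quad(\lambda\notin\Lambda_1),\qquad\xi\cdot\nabla_\theta\mu(\theta,\eps_l)=0\quad(1\leq l\leq k).
\]
By \eqref{e:cols} and Lemma \ref{l:interp}, this system has a unique solution for large $n$. The solution is smooth in $\theta$ and satisfies, for $\lambda\in\Lambda_1$,
\begin{equation}\label{e:speed}
c\,\eps_{k-1}^{2-Y}\leq|\xi_0|\leq K\eps_{k-1}^{2-Y}\log n,\qquad|\xi_1|\leq K\log n,\qquad|\xi_\lambda|\,B_\lambda(\eps_{k-2})\leq K\eps_{k-1}^{2-Y}\log n .
\end{equation}

Let $\delta=(\rho-\rho_0)/8$. Shrink $\Theta$ so that, for $\sqrt h\leq\eps\leq1$, replacing $Y$ by $Y_0$ changes $\eps^Y$ and each $B_\lambda(\eps)$, $\lambda\in\Lambda_0$, by a factor between $h^\delta$ and $h^{-\delta}$. Each $B_\lambda$ is decreasing, so \eqref{e:balance} and \eqref{e:k} give $B_\lambda(\eps_{k-2})\geq h^{\rho_0+\delta}$. We run the flow of $\xi$ for the time
\[
\eta=h^{\rho_0+5\delta}\,\eps_{k-1}^{-(2-Y_0)}\leq h^{5\delta}.
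\]
The inequality holds because $\eps_{k-1}\geq\sqrt h$ and $\rho_0\geq1-Y_0/2$. By \eqref{e:speed}, each coordinate moves by $O(h^{3\delta}\log n)$. So, for a fixed box $\Theta'$ in the interior of $\Theta$ and large $n$, the flow defines a smooth injective map $\Xi_n:\Theta'\to\Theta$. Since $\xi_0$ cannot change sign,
\begin{equation}\label{e:sep}
|IV(\Xi_n\theta)-IV(\theta)|\geq c\,h^{\rho_0+6\delta},\qquad\theta\in\Theta'.
\end{equation}

\medskip\noindent\textbf{Step 4.} We show that the TRQVs cannot distinguish $\theta$ from $\Xi_n\theta$. Since $\eta\log n\to0$, the powers $\eps_l^Y$ change by a factor $1+o(1)$ along the flow. For $l\leq k$, the value $\mu(\cdot,\eps_l)$ does not change at all.

For $l>k$, \eqref{e:cols} and \eqref{e:speed} give $|\xi\cdot\nabla_\theta\mu(\theta,\eps_l)|\leq K\eps_l^{2-Y}\log n$, while \eqref{e:k} gives $\eta\leq h^{5\delta}\eps_*^{Y_0/2}\leq h^{4\delta}\eps_l^{Y/2}$. In view of \eqref{e:mean}, it follows that
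\[
\bE_{\Xi_n\theta}\wh C_n(\eps_l)-\bE_\theta\wh C_n(\eps_l)=o(\eps_l^{2-Y/2}),\qquad1\leq l\leq m .
\]
In the notation of Lemma \ref{l:tv}, the means of $D_l$ under the two parameters thus differ by $o(s_l)$. The ratio of the two values of $s_l$ tends to one. By that lemma, the total variation distance between the laws of $(\wh C_n(\eps_l))_{l\leq m}$ under $\theta$ and $\Xi_n\theta$ tends to zero, uniformly on $\Theta'$. Put $e_n(\theta)=\bP_\theta(|T_n-IV|>h^{\rho_0+7\delta})$. By \eqref{e:sep},
\begin{equation}\label{e:two}
e_n(\theta)+e_n(\Xi_n\theta)\geq1-o(1)\quad\text{uniformly on }\Theta'.
\end{equation}

\medskip\noindent\textbf{Step 5.} To obtain failure at a fixed parameter, we integrate over $\theta$, as in Bahadur's treatment of superefficiency \cite{Bah64}. Let
\[
F_n(\theta)=\big(Y,\ (\mu(\theta,\eps_l))_{l\leq k},\ (\theta_\lambda)_{\lambda\in\Lambda_0\setminus\Lambda_1}\big).
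\]
Then $F_n\circ\Xi_n=F_n+(\eta,0,\dots,0)$, so $\det D\Xi_n(\theta)=\det DF_n(\theta)/\det DF_n(\Xi_n\theta)$. The determinant estimate in Lemma \ref{l:interp}, together with $\eta\log n\to0$, shows that $|\det D\Xi_n|\geq c$.

Suppose that $n^\rho(T_n-IV)$ is tight for every $\theta\in\Theta$. Then $e_n\to0$ pointwise, and so $\int_\Theta e_n\to0$. A change of variables gives $\int_{\Theta'}e_n\circ\Xi_n\to0$ as well. This contradicts \eqref{e:two}.
\end{proof}

\section{Technical lemmas}

For $k=1,2$, let $f_k(y)=y^{2k}\one_{\{|y|\leq1\}}$. The first lemma uses the contour rotation familiar from the theory of stable densities \cite{Zol}. Series expansions for smooth test functions were used by Bull \cite{Bull}.

\begin{lemma}\label{l:phi}
The function $\Phi_k(x,w)=\bE f_k(W_x+S_w)$, with $W$ and $S$ independent, extends from $x>0$ to a $C^\infty$ function of $(x,w,Y,C_+,C_-)\in[0,\infty)^2\times(1,2)\times(0,\infty)^2$. It satisfies $\partial_w\Phi_k(0,0)=\bar C/(2k-Y)$, and for every $L\geq1$,
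\begin{equation}\label{e:taylor}
\Phi_1(x,w)=x+\sum_{b\geq1,\ b+j\leq L}\kappa_{b,j}\,w^bx^j+O\big((x+w)^{L+1}\big).
\end{equation}
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\hat f_k(u):=\int f_k(y)\cos(uy)\,dy=e^{iu}g_+(u)+e^{-iu}g_-(u),
\]
where $g_\pm$ are polynomials in $1/u$ without constant term. Choose $\varphi\in(0,\pi/4)$ with $|\arg A|+Y\varphi<\pi/2$, which can be done locally uniformly in $(Y,C_\pm)$. Let $\mathfrak m_k$ be the complex measure equal to $\pi^{-1}\hat f_k(u)\,du$ on $[0,1]$ and to $\pi^{-1}e^{\pm iu}g_\pm(u)\,du$ on the rays $1+e^{\pm i\varphi}[0,\infty)$. Its density decays exponentially on both rays. By Cauchy's theorem,
\begin{equation}\label{e:contour}
\frac1\pi\int_0^\infty\hat f_k(u)F(u)\,du=\int F\,d\mathfrak m_k
\end{equation}
whenever $F$ is holomorphic on the sector $|\arg u|\leq\varphi$, is integrable at $0$, and tends to zero at infinity uniformly in the sector. For $x>0$, Parseval's identity therefore gives
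\begin{equation}\label{e:phi}
\Phi_k(x,w)=\re\int\exp\big(-xu^2/2-wAu^Y\big)\,\mathfrak m_k(du).
\end{equation}
For $x,w\geq0$, the exponential has modulus at most one on the support of $\mathfrak m_k$. Differentiation only introduces positive powers of $u$, possibly multiplied by logarithms. This proves smoothness and shows that
\[
\partial_x^j\partial_w^b\Phi_k(0,0)=(-1)^{b+j}\,2^{-j}\re\Big(A^b\int u^{bY+2j}\,\mathfrak m_k(du)\Big).
\]

For $-1<s<0$, we have $\int_0^\infty u^s\cos(uy)\,du=-\Gamma(1+s)\sin(\pi s/2)|y|^{-1-s}$, and the partial integrals are $O(|y|^{-1-s})$. Hence \eqref{e:contour} gives $\int u^s\,\mathfrak m_k(du)=I_k(s)$. Both sides are holomorphic for $\re s>-1$, so they agree there. It remains to note that $I_1(2)=-2$ and that $I_1(2j)=0$ for integers $j\geq0$ other than $1$.
\end{proof}

The next lemma transfers this calculation from $S$ to $J$.

\begin{lemma}\label{l:temper}
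Let $\sigma$ and $\chi$ be nonrandom functions on an interval of length $h$, with values in a fixed compact subset of $(0,\infty)$. Put $\Delta=\int\sigma\,dW+\int\chi\,dJ$, $x=\eps^{-2}\int\sigma_t^2\,dt$ and $w=\eps^{-Y}\int\chi_t^Y\,dt$. Under Assumption \ref{a:main}(i), as $h\to0$ and uniformly for $\sqrt h\leq\eps\leq1$,
\[
\bE f_k(\Delta/\eps)=\Phi_k(x,w)+O(h\eps^{-\gamma}).
\]
The bound is uniform over the families in the proof of Proposition \ref{p:lower}, for a fixed $\gamma\in(Y_0-1,Y_0/2)$ and small $\Theta$.
\end{lemma}

\begin{proof}
Let $0<y\leq1$. A jump of $J$ larger than $y$ in absolute value occurs on the interval with probability $O(hy^{-Y})$. Without these jumps, $\int\chi\,dJ$ has mean $O(hy^{1-Y})$ and variance $O(hy^{2-Y})$. Hence
\begin{equation}\label{e:tail}
\bP\Big(\Big|\int\chi\,dJ\Big|>y\Big)\leq Khy^{-Y}.
\end{equation}

The measures $\nu^\pm=(q-1)^\pm\wt\nu$ integrate $|x|^\gamma\wedge1$, and $\nu+\nu^-=\wt\nu+\nu^+$. Let $J^\pm$ be L\'evy processes, independent of everything else, that are the sums of their jumps and have L\'evy measures $\nu^\pm$. With $R^\pm=\int\chi\,dJ^\pm$, we have the identity in law
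\[
\Delta+R^-\overset{\mathcal D}{=}\wt\Delta+R^+,\qquad\wt\Delta=\int\sigma\,dW+\int\chi\,dS+\eps d,
\]
for a number $d=O(h/\eps)$. Subadditivity of $r\mapsto|r|\wedge1$ gives $\bE(|R^\pm/\eps|\wedge1)\leq Kh\eps^{-\gamma}$.

Let $Z$ be $\Delta$ or $\wt\Delta$. Condition on its non-Gaussian part, which satisfies \eqref{e:tail} in both cases. On $\{|z|\geq\eps/2\}$, the density of $Z$ is then seen to be at most $Kh^{-1/2}(h\eps^{-Y}+e^{-c\eps^2/h})\leq K/\eps$. Since $|f_k(y+r)-f_k(y)|\leq K|r|+\one_{\{||y|-1|\leq|r|\}}$ and $f_k$ is bounded, it follows that
\[
\big|\bE f_k(Z/\eps+r)-\bE f_k(Z/\eps)\big|\leq K(|r|\wedge1).
\]
Integrating over $r=R^\pm/\eps$ yields $\bE f_k(\Delta/\eps)=\bE f_k(\wt\Delta/\eps)+O(h\eps^{-\gamma})$.

Finally, $\bE f_k(\wt\Delta/\eps)$ is given by \eqref{e:phi} with the additional factor $e^{idu}$. As $\mathfrak m_k$ decays exponentially, it equals
\[
\Phi_k(x,w)+\re\Big(id\int ue^{-xu^2/2}\,\mathfrak m_k(du)\Big)+O(|d|w+d^2).
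\]
The middle term vanishes, because the integral is real by \eqref{e:contour}. The last term is $O(h\eps^{1-Y})=O(h\eps^{-\gamma})$. All constants are locally bounded in $(Y,C_\pm)$ when $q(x)=e^{-|x|}$ and $\bE J_1=0$.
\end{proof}

The following lemma handles thresholds of different orders of magnitude.

\begin{lemma}\label{l:interp}
Let $k\geq2$, and let $\eps_1,\dots,\eps_k$ satisfy \eqref{e:design}. Let $p_1<\dots<p_{k-1}=0<p_k=p$ range over a compact set of such vectors. Suppose that
\[
V_{li}=\eps_l^{p_i}(1+o(1)),\qquad y_l=V_{lk}\big(\log\eps_l+e+o(1)\big),\qquad1\leq l,i\leq k,
\]
where $e$ is bounded and does not depend on $l$. For large $n$, we have $c\leq|\det V|/\prod_l\eps_l^{p_l}\leq K$, and the solution of $Vz=y$ satisfies
\[
c\,\eps_{k-1}^p\leq|z_{k-1}|\leq K\eps_{k-1}^p\log n,\qquad|z_k|\leq K\log n,\qquad|z_i|\,\eps_{k-2}^{p_i}\leq K\eps_{k-1}^p\log n\quad(i\leq k-2).
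\]
\end{lemma}

\begin{proof}
For exponents $q_1\leq\dots\leq q_k$ and a permutation $\pi$,
\begin{equation}\label{e:perm}
\prod_l\eps_l^{q_{\pi(l)}-q_l}=\prod_{l<k}(\eps_l/\eps_{l+1})^{d_l},\qquad d_l=\sum_{i\leq l}(q_{\pi(i)}-q_i)\geq0 .
\end{equation}
Moreover, $d_l\geq q_{l+1}-q_l$ unless $\pi$ preserves $\{1,\dots,l\}$.

It suffices to work along subsequences on which the $p_i$ converge and each $\eps_{l+1}/\eps_l$ has a limit in $(1,\infty]$. Cut $\{1,\dots,k\}$ into blocks at the infinite limits. By \eqref{e:perm}, only permutations that preserve the blocks contribute to the limit of $\det V/\prod_l\eps_l^{p_l}$. Up to a positive factor, this limit is a product over the blocks of determinants $\det(t_l^{p_i})$ with distinct $t_l>0$. These are nonzero, because by Rolle's theorem a nontrivial combination of $d$ distinct powers has at most $d-1$ positive zeros.

Since $|y_l|\leq K\eps_l^p\log n$, Cramer's rule and \eqref{e:perm} give
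\[
|z_i|\leq K\log n\prod_{l=i}^{k-1}\eps_l^{p_{l+1}-p_l},
\]
which implies the three upper bounds.

For the lower bound, consider the numerator of $z_{k-1}$ in Cramer's rule. Subtract $\log\eps_{k-1}+e$ times the last column from the column $y$. Then divide that column by $\log(\eps_k/\eps_{k-1})\geq c$. Its entries become
\[
V_{lk}\Big(\frac{\log(\eps_l/\eps_{k-1})}{\log(\eps_k/\eps_{k-1})}+o(1)\Big).
\]
Let $q=(p_1,\dots,p_{k-2},p,p)$. It is enough to show that the new determinant, divided by $\prod_l\eps_l^{q_l}$, has a nonzero limit.

Use the same blocks, but make no cut between $k-1$ and $k$. The logarithmic factor is bounded on the last block. If a permutation uses the logarithmic column in a row $l$ of an earlier block, then $d_i\geq c$ for $l\leq i\leq k-2$, and the factor $(\eps_l/\eps_{k-1})^c$ dominates the logarithm. So again only permutations that preserve the blocks contribute, and the earlier blocks give nonzero factors.

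If $\eps_k/\eps_{k-1}$ has a finite limit, the last block gives an interpolation determinant for distinct powers, including $t^p$, and the function $t^p\log t$. This is nonzero, again by Rolle's theorem. Otherwise, the logarithmic factors on the last block tend to $(0,\dots,0,1)$. Expanding along that column leaves a determinant of distinct powers, which is nonzero.
\end{proof}

The last lemma is a central limit theorem in total variation. Its proof uses the standard device of splitting off a smooth component from each summand; see, for example, \cite{BC16}.

\begin{lemma}\label{l:tv}
Consider either family in the proof of Proposition \ref{p:lower}. Let $D_1=\wh C_n(\eps_1)$, and let $D_l=\wh C_n(\eps_l)-\wh C_n(\eps_{l-1})$ for $l\geq2$. With $c_\theta=\frac{\bar C}{4-Y}\int_0^1\chi_t^Ydt$, put
\[
s_1^2=2h\int_0^1\sigma_t^4\,dt+c_\theta\,\eps_1^{4-Y},\qquad s_l^2=c_\theta\big(\eps_l^{4-Y}-\eps_{l-1}^{4-Y}\big)\quad(l\geq2).
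\]
Then $s_l\geq c\,\eps_l^{2-Y/2}$, and the law of $Z_n=\big((D_l-\bE_\theta D_l)/s_l\big)_{l\leq m}$ converges to $\cN(0,\mathrm{Id})$ in total variation, uniformly in $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The bound on $s_l$ follows from \eqref{e:design}. We argue along an arbitrary sequence $\theta_n\in\Theta$.

\medskip\noindent\textbf{Step 1.} We prove weak convergence. Let $u_i$ and $u_i'$ be the integrals of $\sigma^2$ and $\chi^Y$ over the $i$-th interval. A centered Gaussian variable with variance $u_i$ exceeds $\eps_1$ in absolute value with probability at most $2h^2$. Its fourth moment truncated at $\eps_l$ is therefore $3u_i^2+O(h^3)$, and $h^3=o(h\eps_l^{4-Y})$. Lemmas \ref{l:phi} and \ref{l:temper} now give
\begin{align*}
\bE\big[(\Delta_i^nX)^2\one_{\{|\Delta_i^nX|\leq\eps_l\}}\big]&=u_i(1+o(1)),\\
\bE\big[(\Delta_i^nX)^4\one_{\{|\Delta_i^nX|\leq\eps_l\}}\big]&=3u_i^2+\frac{\bar C}{4-Y}\,u_i'\,\eps_l^{4-Y}(1+o(1)).
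\end{align*}
Let $D_{l,i}$ be the contribution of the $i$-th increment to $D_l$. Then $\bE D_{l,i}^2\leq Ks_l^2/n$, and $D_{l,i}D_{l',i}=0$ for $l\neq l'$. Since $\bP(|\Delta_i^nX|>\eps_1)\to0$, the Cauchy--Schwarz inequality gives $\bE D_{l,i}=o(s_l/\sqrt n)$ for $l\geq2$. It follows that the covariance matrix of $Z_n$ tends to the identity. The increments are independent and $D_{l,i}/s_l\leq K\eps_l^{Y/2}\to0$, so the Lindeberg--Feller theorem applies.

\medskip\noindent\textbf{Step 2.} We show that the law of $Z_n$ is almost invariant under small shifts. Choose $\zeta_0\in(1,2]$ with $\eps_{l+1}/\eps_l\geq\zeta_0$ for large $n$, and let $A_l=(\eps_l/\zeta_0,\eps_l]$. Consider the event that $X$ has exactly one jump with size in $[\eps_l/4,2\eps_l]$ on the $i$-th interval, and that the rest of the increment is at most $\eps_l/4$ in absolute value. This event alone gives $\Delta_i^nX$ a density of at least $ch\eps_l^{-1-Y}$ on $A_l$. When $\eps_1^{4-Y}\leq h$, redefine $A_1=(\sqrt h,2\sqrt h]$. There the density is at least $c/\sqrt h$, because the jump part is $o_P(\sqrt h)$.

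Thus each $(\Delta_i^nX)^2$ has a mixture representation in which, for each $l$, with a probability $\pi_l$ it is uniform on $\{z^2:z\in A_l\}$. If $\ell_l$ is the length of this interval, we may take $n\pi_l\to\infty$ and $n\pi_l\ell_l^2\geq cs_l^2$. Condition on the mixture labels and on the increments that do not come from a uniform component. The $D_l$ are then independent. Each is a constant plus a sum of $N_l$ independent uniform variables, and $N_l\geq n\pi_l/2$ with probability tending to one.

Such a sum has a unimodal density bounded by $K/(\ell_l\sqrt{N_l})$. Shifting a unimodal density by $u$ changes it in total variation by at most $|u|$ times its maximum. Hence, uniformly in $u\in\mathbb R^m$,
\[
d_{TV}(Z_n,Z_n+u)\leq K|u|+o(1).
\]
If $G$ is an independent standard Gaussian vector and $t>0$, it follows that $d_{TV}(Z_n,Z_n+tG)\leq Kt+o(1)$. By Step 1, the density of $Z_n+tG$ converges pointwise to that of $\cN(0,(1+t^2)\mathrm{Id})$. By Scheff\'e's lemma, it also converges in $L^1$. Letting $t\to0$ completes the proof.
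\end{proof}

\end{document}
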